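# Acceleration without Overshoot: A Derivative-Steered Gradient Method for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Server momentum speeds up federated learning, but it can move the global model against the direction that the clients currently report. The FedDA method of Gao et al. adds a filtered derivative of the normalized pseudo-gradient to reduce this overshoot. We ask whether overshoot can be removed altogether without losing acceleration, and show that it can. For any angle $\theta>0$, we construct a server whose every update lies within angle $\theta$ of the current pseudo-gradient. On smooth convex problems with exact gradients, its last iterate has error $O_\theta(64^{\log^*T}/T^2)$ after $T$ rounds. Up to the iterated-logarithm factor, this is the optimal rate of unrestricted first-order methods. At $\theta=0$, predetermined stepsizes are limited to the exponent $1.2715\ldots$. The mechanism is FedDA's derivative filter with a state-dependent gain. With client sampling, stochastic gradients and short local steps, and under a balance condition on the noise, a variant attains $\tilde O_\theta(1/T^2)+O(\sigma/\sqrt T)$.

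**Keywords:** federated learning; overshoot; derivative term; angle condition; acceleration

**MSC:** 90C25; 68T07

## 1. Introduction

In federated learning, a server repeatedly broadcasts a model, lets clients train it locally, and averages their changes [1]. The average serves as a pseudo-gradient for a server optimizer, usually one with momentum [2]. On smooth convex problems, momentum improves the error after $T$ rounds from $O(1/T)$ to the optimal $O(1/T^2)$ [3,4].

Momentum also carries stale information, so the update may oppose the direction recommended by the newest gradient. Gao et al. [5] call this behavior overshoot. Following the proportional–integral–derivative (PID) view of optimizers [6], their method FedDA counters it with a moving average of differences of normalized pseudo-gradients. Their analysis treats this term as a perturbation and does not quantify overshoot. This suggests a question:

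*Can such a derivative term eliminate overshoot in every round while preserving acceleration?*

We take a strict reading: every update must lie within a prescribed angle $\theta$ of the current pseudo-gradient, for example one degree. We study convex losses, because on the general smooth non-convex class plain stochastic gradient descent, which has $\theta=0$, is already optimal [7].

There is reason to expect a negative answer. At $\theta=0$ only the stepsize can be chosen, and the best predetermined stepsizes give the silver rate $T^{-\log_2(1+\sqrt2)}$ [8–11]. Nevertheless, the answer is positive for every $\theta>0$. The contributions are as follows.

- We turn FedDA's derivative filter into a steering rule that respects the angle. It either approaches the point requested by momentum geometrically, or stops at a point that can replace it.
- With full participation and exact gradients, we prove the last-iterate rate $O(\theta^{-2}\ln(2/\theta)\,64^{\log^*T}/T^2)$. Thus the optimal exponent is $2$ for every fixed positive angle.
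- With partial participation and balanced noise, we obtain the rate of accelerated stochastic gradient descent up to logarithms. The statistical term has no logarithm and does not depend on $\theta$.

Section 2 discusses earlier work, and Section 3 gives the problem and algorithms. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

**Notation.** The norm is Euclidean. The iterated logarithm $\log^*T$ is the number of applications of $\ln$ needed to bring $T$ to at most $1$. Throughout, $\theta\in(0,\pi/2)$ and
$$\gamma=\sin\theta,\qquad K=\lceil 8/\gamma^2\rceil,\qquad \alpha_k=\frac{2}{k+1},\qquad A_k=\frac{k(k+1)}2 .$$
Thus $K\ge8$, $1/K\le\gamma/8$, $A_k\alpha_k=k$ and $A_k(1-\alpha_k)=A_{k-1}$.

## 2. Related Work

PID optimizers were proposed in [6] and related to other momentum methods in [12]. Accelerated servers for local SGD are analyzed in [13], with no restriction on the update direction. Gradient restart [14] discards momentum after it is found to point uphill. An $O(1/T^2)$ guarantee is known for a version of that rule in one dimension [15], and for a modified restart scheme in general [16]. Cautious optimizers [17] mask the coordinates in which the update and the gradient disagree. None of these methods keeps the update within a fixed acute angle of steepest descent.

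That requirement is the classical angle condition of line-search theory [18]. It is often paired with a length condition $\|x_{t+1}-x_t\|\le h\|\nabla f(x_t)\|/L$. By the Huber example of [19], the length condition alone forces a worst-case error of order $1/(hT)$. To our knowledge, the best previous guarantees under the angle condition alone come from gradient descent with long steps. Such steps fully accelerate quadratics [20] and give the silver rate on general smooth convex functions [8]. Following [9,10], Jeong and Hong [11] proved that this rate is sharp for predetermined stepsizes. A recent preprint [21] reports that adaptive stepsizes improve on it. We know of no stepsize rule that reaches exponent $2$ on this class.

We use several existing ideas:

- A sign condition on an inner product can replace the exact choice of the extrapolation point. This underlies accelerated methods with line search, which go back to Nemirovski; see [22].
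- The distance estimate in Lemma 1 is of the kind used for subgradient methods [23].
- Accelerating an inner routine that acts as an inexact proximal step follows [24,25]. Nesting a construction to trade a logarithm for an iterated logarithm is a familiar algorithmic device.
- The stochastic outer loop is Lan's [26].

The new ingredients are the steering rule and its use, in Lemma 3, to make a routine almost insensitive to its starting point.

## 3. Problem Formulation and Algorithm Design

The server and $n$ clients solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
In round $t=0,1,\dots$, the server broadcasts $x_t$ to a uniformly random set $S_t$ of $m$ clients. Client $i$ sets $x^0_{i,t}=x_t$ and takes $H$ stochastic gradient steps $x^{h+1}_{i,t}=x^h_{i,t}-\eta_l g^h_{i,t}$. The server receives the pseudo-gradient $\Gamma_t$ and forms a gradient estimate $g_t$:
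$$\Gamma_t=\frac1m\sum_{i\in S_t}(x^H_{i,t}-x_t),\qquad g_t=-\frac{\Gamma_t}{\eta_lH}.$$

**Definition 1.** A server is *$\theta$-aligned* if, in every round, either $x_{t+1}=x_t$, or $\Gamma_t\neq0$ and the angle between $x_{t+1}-x_t$ and $\Gamma_t$ is at most $\theta$.

This restricts directions, which is the sense of overshoot in [5]. It does not require the loss to decrease monotonically.

Starting from zero buffers, FedDA uses
$$\begin{aligned}
\mathbf m_t&=\beta_1\mathbf m_{t-1}+(1-\beta_1)\Gamma_t,\\
\mathbf d_t&=\beta_1\mathbf d_{t-1}+(1-\beta_1)(\Gamma_t/\mathbf P_t-\Gamma_{t-1}/\mathbf P_{t-1}),\\
x_{t+1}&=x_t+\eta\,\mathbf m_t/\mathbf P_t+\nu\,\mathbf d_t .
\end{aligned}\tag{2}$$
Here $\mathbf P_t$ is $\epsilon$ plus the square root of the running maximum of a moving average of $\Gamma_t^2$, with all operations coordinatewise.

A fixed gain $\nu\ge0$ cannot do what we want. Take $n=H=1$, $f(x)=cx^2/2$ and $x_0=1/c$. The first update does not depend on $c$, so the choice of $c$ can make $\Gamma_1$ arbitrarily small and of either sign. Then $\mathbf P_1=\mathbf P_0$ and
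$$x_2-x_1=\frac{1-\beta_1}{\mathbf P_0}\Big[(\eta+\nu)\Gamma_1+\big(\eta\beta_1-\nu(1-\beta_1)\big)\Gamma_0\Big].$$
This opposes $\Gamma_1$ for some $c$ unless $\nu=\eta\beta_1/(1-\beta_1)$. At that gain, as long as $\mathbf P_t=\mathbf P_0$, the update is exactly $\eta\Gamma_t/\mathbf P_0$. The derivative term has then cancelled the momentum.

We instead let momentum propose a target $y$, and let the derivative filter move the model. Write $e=x-y$ for the offset of the current model. A round is *blocked* for $y$ if
$$\langle\Gamma,e\rangle\ge\frac\gamma4\|\Gamma\|\|e\|.\tag{3}$$
In an unblocked round, $\Gamma$ and $e$ are nonzero. The *derivative step* then moves the model to $y+e^+$, where
$$e^+=\beta e+(1-\beta)\frac{\Gamma}{P},\qquad \beta=1-\frac{\gamma^2}2,\qquad P=\frac{\gamma\|\Gamma\|}{\|e\|}.\tag{4}$$
Over consecutive derivative steps, the updates $\mathbf d=e^+-e$ obey exactly the second line of (2), with $\beta_1=\beta$ and the scalar normalizer $P$.

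> **Algorithm 1.** Steer$(y,J,W)$
>
> 1. Run a round. If it is blocked for $y$, keep the model. Otherwise take the derivative step (4).
> 2. Repeat until $J$ derivative steps have been taken or $W$ consecutive rounds have been blocked.

Steer uses at most $JW$ rounds. With exact gradients, a blocked point satisfies $\langle\nabla f(x),x-y\rangle\le0$, so it can replace $y$ in Nesterov's analysis. Steering before every momentum step costs a logarithmic factor. Algorithm 2 reduces this cost by steering for a long time only rarely.

Each routine below receives a center $y$, starts from the current model, and returns a pair $(v,q)$. It has a length $\ell$, which bounds its number of rounds, and an effective stepsize $\lambda$. We divide $f$ by its smoothness constant, so that $L=1$, and write $g$ for the current gradient.

> **Algorithm 2.** Derivative-steered server with exact gradients
>
> **Base$[N](y)$**, with length $2N$ and stepsize $N/4$:
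> 1. Set $z=y$.
> 2. In each round, take the derivative step toward $z$ if the round is unblocked for $z$ and this call has taken fewer than $N$ such steps. Otherwise take a *gradient step*: subtract $g/2$ from both the model and $z$.
> 3. After $N$ gradient steps, return the mean $v$ of the $N$ models they produced, and $q=(y-z)/2$.
>
> **Refine$[\mathcal A](y)$**, with length $2\ell$ and stepsize $\lambda/2$, where $\mathcal A$ has $(\ell,\lambda)$:
> 1. Run Steer$(y,\ell,1)$. Let $w$ be the resulting model and $a=\gamma\|w-y\|/8$.
> 2. If no round was blocked, compute $(v,q)=\mathcal A(y)$ and return $(v,q/2)$.
> 3. Otherwise $g=\nabla f(w)$ is known. If $\lambda\|g\|\le a$, return $(w,\lambda g/2)$.
> 4. Otherwise put $\omega=a/\|g\|$, compute $(v,q)=\mathcal A(y)$, and return
> $$\Big(\frac{\lambda v+\omega w}{\lambda+\omega},\ \frac{\lambda(q+\omega g)}{2(\lambda+\omega)}\Big).$$
>
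> **Accelerate$[\mathcal A,N](y)$**, with length $N\ell$ and stepsize $\lambda A_N/4$:
> 1. Set $v_0=z_0=y$.
> 2. For $k=1,\dots,N$, compute
> $$y_k=(1-\alpha_k)v_{k-1}+\alpha_kz_{k-1},\qquad (v_k,q_k)=\mathcal A(y_k),\qquad z_k=z_{k-1}-\tfrac k2q_k.$$
> 3. Return $(v_N,(y-z_N)/2)$.
>
> **Main program.** Define
> $$\ell_0=32K\lceil\ln K\rceil,\qquad N_j=\lfloor\exp(\ell_j/(4K))\rfloor,\qquad \ell_{j+1}=2N_j\ell_j,$$
> $$\mathcal A_0=\mathrm{Base}[\ell_0/2],\qquad \mathcal A_{j+1}=\mathrm{Accelerate}[\mathrm{Refine}[\mathcal A_j],N_j].$$
> 1. If $T<4\ell_0$, go to step 4. Otherwise take the largest $j$ with $4\ell_j\le T$, and put $N=\lfloor T/(4\ell_j)\rfloor$.
> 2. Compute $(v,q)=\mathrm{Accelerate}[\mathrm{Refine}[\mathcal A_j],N](x_0)$.
> 3. Run Steer$(v,3K\lceil\ln T\rceil,1)$.
> 4. In each remaining round, subtract $g$ from the model.

With noise we use a single level and do not rescale $f$. Let $\Pi$ be the projection onto the ball of radius $R$ about $x_0$.

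> **Algorithm 3.** Derivative-steered server with noisy pseudo-gradients
>
> 1. Set $v_0=z_0=w_0=x_0$.
> 2. For $k=1,\dots,N$:
>    - Put $y_k=(1-\alpha_k)v_{k-1}+\alpha_kz_{k-1}$. Run Steer$(y_k,J,W)$ and call the resulting model $w_k$.
>    - Keep the model for $b$ further rounds, and let $\bar g_k$ be the mean of their $g_t$.
>    - Put $z_k=\Pi(z_{k-1}-\eta k\bar g_k)$ and $v_k=w_k+\alpha_k(z_k-z_{k-1})$.
> 3. Run Steer$(v_N,J,W)$, and keep the resulting model in all remaining rounds.

## 4. Main Theoretical Results

**Assumption 1.** (Smoothness and convexity) Each $\nabla f_i$ is $L$-Lipschitz. The function $f$ is convex and attains its minimum $f^*$ at a point $x^*$ with $\|x_0-x^*\|\le R$.

We begin with $m=n$, $H=1$ and exact gradients, so that $g_t=\nabla f(x_t)$.

**Theorem 1.** (Full Client Participation) *Under Assumption 1, Algorithm 2 is $\theta$-aligned, and for every horizon $T\ge1$,*
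$$f(x_T)-f^*\le 64^{\log^*T}\,K\ln K\;\frac{LR^2}{T^2}.\tag{5}$$

**Remark 1.** In sufficiently high dimension, every deterministic first-order method has worst-case error $\Omega(LR^2/T^2)$ [4]. For fixed $\theta$, the bound (5) is therefore optimal up to the factor $64^{\log^*T}$. It holds for the last model of the aligned sequence itself. The algorithm needs $L$, $\theta$ and $T$, but neither $R$ nor function values.

**Corollary 1.** *(i) If $\theta=T^{-a}$ with $0<a<1/2$, the error is at most $LR^2T^{-2+2a+o(1)}$. This beats the silver rate whenever $a\le0.36$.*

*(ii) If $f$ is also $\mu$-strongly convex and $\kappa=L/\mu$, a $\theta$-aligned server reduces $\|x-x^*\|^2$ by a factor $\varepsilon\le1/2$ in*
$$O\big(8^{\log^*(\kappa K)}\sqrt{\kappa K\ln K}\,\ln(1/\varepsilon)\big)$$
*rounds.*

**Remark 2.** An update at angle $\phi\le\theta$ from $\Gamma_t$ is a positive multiple of $C\Gamma_t$ for a positive definite matrix $C$. On the plane of the two vectors, in a suitable orthonormal basis starting with $\Gamma_t/\|\Gamma_t\|$, take
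$$C=\begin{pmatrix}1&\tan\phi\\ \tan\phi&1+2\tan^2\phi\end{pmatrix},$$
and extend it by the identity. Its extreme eigenvalues are $1/(1\pm\sin\phi)$. Hence gradient descent with adaptively chosen matrix learning rates of condition number at most $1.01$ already attains the rate $T^{-2+o(1)}$.

We next allow any $m$ and $H$, under the noise conditions used in [5].

**Assumption 2.** (Stochastic gradients) Local samples are drawn afresh at each step and independently across clients. Each $g^h_{i,t}$ is conditionally unbiased for $\nabla f_i(x^h_{i,t})$, has conditional variance at most $\delta_l^2$, and has norm at most $B$. Moreover, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\delta_g^2$ for all $x$.

Define the noise of round $t$ by
$$\xi_t=\frac1m\sum_{i\in S_t}\big(\nabla f_i(x_t)-\nabla f(x_t)\big)+\frac1{mH}\sum_{i\in S_t}\sum_{h=0}^{H-1}\big(g^h_{i,t}-\nabla f_i(x^h_{i,t})\big),\tag{6}$$
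and put
$$\sigma^2=\frac{\delta_l^2}{mH}+\frac{n-m}{m(n-1)}\delta_g^2,\qquad \delta=\frac{\eta_lLB(H-1)}2 .$$
The second term of $\sigma^2$ is zero when $m=n$.

**Assumption 3.** (Balanced noise) There is $p\in(0,1]$ such that, conditionally on the past, $\mathbb P(\langle\xi_t,u\rangle\ge0)\ge p$ for every $u\in\mathbb R^d$.

This assumption is not made in [5]. It holds in each of the following cases.

- Symmetric noise has $p=1/2$.
- With exact local gradients and $m\mid n$, one can take $p=m/n$. Indeed, in a uniformly random partition of the clients into groups of size $m$, at least one group has $\langle\xi_t,u\rangle\ge0$.
- If every $X=\langle\xi_t,u\rangle$ conditionally satisfies $\mathbb EX^4\le c(\mathbb EX^2)^2$, one can take $p=1/(4c)$. Indeed, for $\mathbb EX^2=1$, Hölder's inequality gives $c^{-1/2}\le\mathbb E|X|=2\mathbb EX_+\le2\,\mathbb P(X\ge0)^{1/2}$.

**Theorem 2.** (Partial Client Participation) *Let Assumptions 1–3 hold and $T\ge3$. Set*
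$$J=2K\lceil\ln T\rceil,\qquad W=\lceil 3p^{-1}\ln T\rceil,\qquad b=JW,$$
*and suppose that $T\ge3b$. Run Algorithm 3 with*
$$N=\Big\lfloor \frac{T}{3b}\Big\rfloor,\qquad \eta=\min\Big\{\frac1{4L},\frac{R\sqrt b}{\sigma N^{3/2}}\Big\}.$$
*Then the server is $\theta$-aligned on every sample path, and*
$$\mathbb Ef(x_T)-f^*\le\frac{145\,b^2LR^2}{T^2}+\frac{8\sigma R}{\sqrt T}+22\,\delta R\ln T.\tag{7}$$

**Corollary 2.** *If $\eta_l$ is small enough that $\delta\ln T\le\sigma/\sqrt T+LR/T^2$, then*
$$\mathbb Ef(x_T)-f^*=O\left(\frac{LR^2\ln^4T}{p^2\theta^4T^2}+\frac{\delta_lR}{\sqrt{mHT}}+\sqrt{\frac{n-m}{n-1}}\,\frac{\delta_gR}{\sqrt{mT}}\right).$$

**Remark 3.** The last two terms are those of unrestricted accelerated minibatch SGD [26], so the linear speedup in $m$ is retained. The price of alignment falls only on the $T^{-2}$ term. Local steps serve here only to reduce variance.

## 5. Performance Analysis

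**Lemma 1.** *A derivative step makes an angle at most $\theta$ with $\Gamma$, and $\|e^+\|\le\exp(-1/K)\|e\|$.*

**Proof of Lemma 1.** By (4),
$$e^+-e=\frac{\gamma\|e\|}{2}\Big(\frac\Gamma{\|\Gamma\|}-\gamma\frac e{\|e\|}\Big).$$
A vector within distance $\sin\theta$ of a unit vector makes an angle at most $\theta$ with it. This proves the first claim. Since (3) fails and $\beta^2\le1-3\gamma^2/4$,
$$\|e^+\|^2\le\Big(\beta^2+\frac{\gamma^2}4+\frac{\beta\gamma^2}4\Big)\|e\|^2\le\Big(1-\frac{\gamma^2}4\Big)\|e\|^2\le\exp(-2/K)\|e\|^2.\qquad\square$$

Every other update in Algorithms 2 and 3 is zero or a positive multiple of $\Gamma_t$. Both algorithms are therefore $\theta$-aligned.

Through the proof of Theorem 1, gradients are exact and $L=1$. Consider a routine with length $\ell$ and stepsize $\lambda$. It starts at $x$ with center $y$, ends at $x^+$, and returns $(v,q)$. Put $D=\|x-y\|$. We ask that, for all $x$ and $y$, there be a number $r\ge\|q\|$ such that
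$$\lambda\big(f(v)-f(u)\big)\le\langle q,y-u\rangle-r^2+\tau^2D^2\quad\text{for all }u,\tag{8}$$
$$\|x^+-v\|+\|v-y\|\le\chi D+Mr,\tag{9}$$
where $M\ge3$. The routine is *coarse* of type $(\ell,\lambda,M)$ if this holds with $\tau=\gamma/8$ and $\chi=3$. It is *$\tau$-fine* of that type if this holds with the given $\tau$ and $\chi=1$.

Inequality (8) says that the routine acts like a proximal step at $y$, up to an error caused by starting elsewhere. Inequality (9) limits how far it wanders. We will use the identity
$$\|y-u\|^2-\|z-u\|^2=4\langle q,y-u\rangle-4\|q\|^2,\qquad q=(y-z)/2.\tag{10}$$

**Lemma 2.** *If $\exp(N/K)\ge K\sqrt N$, then $\mathrm{Base}[N]$ is coarse of type $(2N,N/4,12\sqrt N)$.*

**Proof of Lemma 2.** Gradient steps leave the offset from $z$ unchanged. By Lemma 1, its norm is always at most $D$. After $N$ derivative steps it is at most $D/(K\sqrt N)$.

Let the $k$-th gradient step use $g_k=\nabla f(w_k)$, and take $w_k$ to $v_k$ and $z_{k-1}$ to $z_k$. Either that round is blocked or all $N$ derivative steps have been taken. In both cases,
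$$\langle g_k,w_k-z_{k-1}\rangle\le\frac{\|g_k\|D}{K\sqrt N}\le\frac{\|g_k\|^2}{16}+\frac{4D^2}{K^2N}.$$
Smoothness and convexity give $f(v_k)-f(u)\le\langle g_k,w_k-u\rangle-\frac38\|g_k\|^2$. Also,
$$\langle g_k,z_{k-1}-u\rangle=\|z_{k-1}-u\|^2-\|z_k-u\|^2+\tfrac14\|g_k\|^2.$$
Combine these three relations, sum over $k$, and apply Jensen's inequality. With $Q^2=\sum_k\|g_k\|^2$,
$$N\big(f(v)-f(u)\big)\le\|y-u\|^2-\|z_N-u\|^2-\frac{Q^2}{16}+\frac{4D^2}{K^2}.$$
Dividing by $4$ and using (10) gives (8) with $r^2=\|q\|^2+Q^2/64$.

Finally, $\|v_k-y\|\le D+\sqrt NQ/2\le D+4\sqrt N r$ for every $k$. The same bound holds for the mean $v$ and for $x^+=v_N$. The triangle inequality gives (9). $\square$

The next lemma is the main step. If steering succeeds, the starting error becomes exponentially small. If steering is blocked, the margin in (3) pays for the whole starting error.

**Lemma 3.** *Let $\mathcal A$ be coarse of type $(\ell,\lambda,M)$ with $\ell\ge2K$. Then $\mathrm{Refine}[\mathcal A]$ is $\tau$-fine of type $(2\ell,\lambda/2,12KM)$, with $\tau=\exp(-\ell/K)$.*

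**Proof of Lemma 3.** Put $e=w-y$, so that $\|e\|\le D$.

Suppose that the routine returns in step 2. Then $\|e\|\le\tau D$. Halving inequality (8) for $\mathcal A$ gives the required (8), with $r/2$ in place of $r$. Inequality (9) follows from $3\tau\le1$.

Otherwise the round at $w$ is blocked, which means $\langle g,e\rangle\le-2a\|g\|$. By convexity,
$$f(w)-f(u)\le\langle g,y-u\rangle-2a\|g\|\quad\text{for all }u.\tag{11}$$

Suppose that the routine returns in step 3. Put $r=\lambda\|g\|/2\le a$. Multiplying (11) by $\lambda/2$ gives (8), because $2ar\ge r^2$. Inequality (9) holds because $x^+=v=w$.

Suppose that the routine returns in step 4, so that $0\le\omega<\lambda$. Let $v,q,r$ belong to the call of $\mathcal A$, and let $(\tilde v,\tilde q)$ be the returned pair. The starting error of that call is $(\gamma/8)^2\|e\|^2=a^2$. Add $\omega$ times (11) to its inequality (8), and use convexity:
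$$(\lambda+\omega)\big(f(\tilde v)-f(u)\big)\le\langle q+\omega g,y-u\rangle-r^2-a^2.$$
Multiply by $c=\lambda/(2(\lambda+\omega))\in(1/4,1/2]$ and put $\tilde r=c(r+a)$. Then $\|\tilde q\|\le\tilde r$ and
$$c(r^2+a^2)\ge\tfrac c2(r+a)^2\ge\tilde r^2 .$$
So (8) holds with no starting error. The points $x^+$, $v$ and $w$, and hence also $\tilde v$, lie within $M(\|e\|+r)$ of $y$. Since $\|e\|\le Ka$,
$$\|x^+-\tilde v\|+\|\tilde v-y\|\le3MK(a+r)\le12KM\tilde r.\qquad\square$$

**Lemma 4.** *Let $\mathcal A$ be $\tau$-fine of type $(\ell,\lambda,M)$ with $\tau\le1/(KMN^2)$. Then $\mathrm{Accelerate}[\mathcal A,N]$ is coarse of type $(N\ell,\lambda A_N/4,14M\sqrt N)$.*

**Proof of Lemma 4.** Let $\bar x_k$ be the model after the $k$-th call, with $\bar x_0=x$. Let $r_k$ be the number in (8) and (9) for that call. Define
$$D_k=\|\bar x_k-v_k\|+\|v_k-z_k\|,\qquad Q^2=\sum_{k=1}^Nk^2r_k^2 .$$
Then $D_0=D$. Since $y_k$ lies on the segment from $v_{k-1}$ to $z_{k-1}$,
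$$\|\bar x_{k-1}-y_k\|+\|y_k-z_{k-1}\|\le D_{k-1}.\tag{12}$$
By (9) with $\chi=1$, and then (12),
$$D_k\le\|\bar x_k-v_k\|+\|v_k-y_k\|+\|y_k-z_{k-1}\|+\tfrac k2r_k\le D_{k-1}+2Mkr_k.$$
The Cauchy–Schwarz inequality now gives
$$D_k\le D+2M\sqrt N\,Q\qquad(0\le k\le N).\tag{13}$$

Apply (8) for the $k$-th call at $v_{k-1}$ with weight $A_{k-1}$, and at $u$ with weight $k$. Writing $\Delta_k=f(v_k)-f(u)$ and using (12), we obtain
$$\begin{aligned}
\lambda(A_k\Delta_k-A_{k-1}\Delta_{k-1})&\le k\langle q_k,z_{k-1}-u\rangle-A_kr_k^2+A_k\tau^2D_{k-1}^2\\
&\le\|z_{k-1}-u\|^2-\|z_k-u\|^2-\tfrac14k^2r_k^2+A_k\tau^2D_{k-1}^2 .
\end{aligned}$$
The second line uses $\|q_k\|\le r_k$ and $A_k\ge k^2/2$. By (13), the starting errors sum to at most
$$N^3\tau^2(2D^2+8M^2NQ^2)\le\frac{2D^2}{K^2}+\frac{Q^2}8 .$$
Therefore
$$\lambda A_N\Delta_N\le\|y-u\|^2-\|z_N-u\|^2-\frac{Q^2}8+\frac{2D^2}{K^2}.$$
Dividing by $4$ and using (10) gives (8) with $r^2=\|q\|^2+Q^2/32$. Finally, (13) gives
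$$\|\bar x_N-v_N\|+\|v_N-y\|\le D_N+2\|q\|\le D+14M\sqrt N\,r.\qquad\square$$

**Proof of Theorem 1.** If $T<4\ell_0$, the algorithm is gradient descent with unit stepsize, whose error is at most $R^2/(2T)$. This implies (5). For $T\le2$ that is immediate, and for $T\ge3$ it follows from $T/2\le128K\ln K$ and $\log^*T\ge2$. Assume from now on that $T\ge4\ell_0$.

*The nested routines.* Put $h_j=\ell_j/K$, so that $h_j\ge\max\{96,32\ln K\}$. Then $\exp(h_j/4)\ge\max\{K^8,h_j\}$. Consequently,
$$N_j\ge K^8,\qquad \exp(h_j/2)\ge48K^3h_j.\tag{14}$$
We claim that $\mathcal A_j$ is coarse of type $(\ell_j,\lambda_j,\ell_j)$, where its stepsize satisfies
$$\lambda_j\ge\frac{\ell_j^2}{8\cdot64^j\,\ell_0}.\tag{15}$$
For $j=0$ this is Lemma 2. Its hypothesis follows from (14), and $12\sqrt{\ell_0/2}\le\ell_0$.

Suppose that the claim holds for $j$, and let $1\le N\le2N_j$. By (14),
$$K\cdot12K\ell_j\cdot N^2\le48K^3h_j\exp(h_j/2)\le\exp(\ell_j/K).$$
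Lemmas 3 and 4 therefore show that $\mathrm{Accelerate}[\mathrm{Refine}[\mathcal A_j],N]$ is coarse of type
$$\Big(2N\ell_j,\ \ \frac{\lambda_jN(N+1)}{16},\ \ 168K\ell_j\sqrt N\Big).\tag{16}$$
For $N=N_j$, the last entry is at most $\ell_{j+1}$, because $\sqrt{N_j}\ge K^4\ge84K$. The middle entry is at least $\lambda_j\ell_{j+1}^2/(64\ell_j^2)$. This proves the claim for $j+1$.

*The main call.* Take $j$ and $N$ from the main program. Maximality of $j$ gives $1\le N<2N_j$, so (16) applies. Write $(\ell,\lambda,M)$ for this type. Using (15), $N(N+1)\ge T^2/(32\ell_j^2)$ and $T\ge384K$, we get
$$\ell\le\frac T2,\qquad \lambda\ge\frac{T^2}{4096\cdot64^j\ell_0},\qquad M\le42KT\le T^2 .$$
The call starts at its center, so $D=0$. Taking $u=x^*$ in (8) gives
$$0\le\lambda(f(v)-f^*)\le rR-r^2 .$$
Hence $r\le R$ and $f(v)-f^*\le R^2/(4\lambda)$. By (9), the model is within $T^2R$ of $v$.

*The last iterate.* Put $h=T/K\ge\max\{384,128\ln K\}$. Then
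$$3K\lceil\ln T\rceil+1\le K(3\ln K+3\ln h+4)\le T/2.$$
So there is time for the final steering and at least one further round. The steering ends at a point $w$ with $\langle\nabla f(w),w-v\rangle\le0$ or $\|w-v\|\le R/T$. In either case, since unit gradient steps do not increase $f$,
$$f(x_T)\le f(v)+\langle\nabla f(w),w-v\rangle-\tfrac12\|\nabla f(w)\|^2\le f(v)+\frac{R^2}{2T^2}.$$
It follows that
$$f(x_T)-f^*\le1025\cdot64^j\ell_0\frac{R^2}{T^2}\le64^{j+3}K\ln K\,\frac{R^2}{T^2}.$$
Finally, $h_{i+1}/4\ge2N_i\ge\exp(h_i/4)$ for all $i$, while $h_0/4\ge24$ and $\log^*24=3$. Since $T\ge h_j/4$, we have $\log^*T\ge j+3$. This proves (5). $\square$

**Proof of Corollary 1.** Part (i) follows from $K=O(T^{2a})$. For part (ii), put $X=\kappa K$ and
$$T=\big\lceil128\cdot8^{\log^*X}\sqrt{X\ln K}\big\rceil .$$
Then $T\le\exp(\exp X)$, so $\log^*T\le\log^*X+2$. Strong convexity and (5) give $\|x_T-x^*\|^2\le\frac12\|x_0-x^*\|^2$. Repeat the algorithm $\lceil\log_2(1/\varepsilon)\rceil$ times, each time from the current model. $\square$

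We now turn to partial participation, with general $L$.

**Lemma 5.** *Under Assumptions 1 and 2, $g_t=\nabla f(x_t)+\xi_t+\zeta_t$ with $\|\zeta_t\|\le\delta$. Conditionally on the past, $\mathbb E\xi_t=0$ and $\mathbb E\|\xi_t\|^2\le\sigma^2$.*

**Proof of Lemma 5.** The vector $\zeta_t$ is the mean, over $i\in S_t$ and $0\le h<H$, of $\nabla f_i(x^h_{i,t})-\nabla f_i(x_t)$. Each of these has norm at most $Lh\eta_lB$, which gives the first claim.

The first term in (6) is a centered sample mean without replacement. Its second moment is at most $\frac{n-m}{m(n-1)}\delta_g^2$. Given $S_t$, the $mH$ summands of the second term are martingale differences. They are therefore orthogonal to each other and to the first term. $\square$

**Lemma 6.** *Let Assumptions 1–3 hold. Suppose that Steer$(y,J,W)$ starts within distance $D$ of $y$ and ends at $w$ with $\|\nabla f(w)\|\le G$, for constants $D$ and $G$. With the parameters of Theorem 2,*
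$$\mathbb E\langle\nabla f(w),w-y\rangle\le D\,(\delta+2G/T^2).$$

**Proof of Lemma 6.** Call a model $x$ *bad* if $\langle\nabla f(x),x-y\rangle>\delta\|x-y\|$. At a bad model, the event $\langle\xi_t,x-y\rangle\ge0$ implies $\langle g_t,x-y\rangle>0$, so the round is unblocked.

At most $J$ successive models are broadcast. The probability of stopping through $W$ blocked rounds at a bad model is therefore at most $J(1-p)^W\le JT^{-3}\le T^{-2}$. On that event, the inner product is at most $GD$. Off that event, either $w$ is not bad, or $J$ steps were taken and $\|w-y\|\le D/T^2$. The inner product is then at most $\delta D+GD/T^2$. $\square$

**Proof of Theorem 2.** Steering and averaging use at most $(2N+1)b\le T$ rounds.

*Distances.* Let $\rho_k=\|v_k-x_0\|$. We have $\|v_k-w_k\|\le2R\alpha_k\le3R\alpha_{k+1}$ for $k\ge1$, and $v_0=w_0$. By Lemma 1,
$$\|w_k-y_k\|\le\|w_{k-1}-y_k\|\le\alpha_k(\rho_{k-1}+4R).$$
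Also $\|y_k-x_0\|\le(1-\alpha_k)\rho_{k-1}+\alpha_kR$. The triangle inequality gives $\rho_k\le\rho_{k-1}+7R\alpha_k$, and hence $\rho_k\le14R\ln T$.

Put $\bar R=18R\ln T$. On every sample path, $\|w_{k-1}-y_k\|\le\alpha_k\bar R$ and $\|w_k-x^*\|\le\bar R$. Lemma 6 with $G=L\bar R$ then bounds $E_k=\langle\nabla f(w_k),w_k-y_k\rangle$:
$$\mathbb EE_k\le\alpha_k\bar R\,(\delta+2L\bar R/T^2).\tag{17}$$

*One iteration.* Let $\Delta_k=f(v_k)-f^*$. Apply smoothness between $w_k$ and $v_k$. Then use the tangent plane at $w_k$, evaluated at $v_{k-1}$ and $x^*$ with weights $A_{k-1}$ and $k$. Since $A_k\alpha_k^2\le2$,
$$A_k\Delta_k-A_{k-1}\Delta_{k-1}\le A_kE_k+k\langle\nabla f(w_k),z_k-x^*\rangle+L\|z_k-z_{k-1}\|^2 .\tag{18}$$
The projection step satisfies
$$k\langle\bar g_k,z_k-x^*\rangle\le\frac{\|z_{k-1}-x^*\|^2-\|z_k-x^*\|^2-\|z_k-z_{k-1}\|^2}{2\eta}.\tag{19}$$
By Lemma 5, $\bar g_k=\nabla f(w_k)+\bar\xi_k+\bar\zeta_k$ with $\|\bar\zeta_k\|\le\delta$. The averaging rounds begin after $w_k$ and $z_{k-1}$ are determined. Conditionally on that history, $\mathbb E\bar\xi_k=0$ and $\mathbb E\|\bar\xi_k\|^2\le\sigma^2/b$. By Young's inequality,
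$$-k\langle\bar\xi_k+\bar\zeta_k,z_k-x^*\rangle\le-k\langle\bar\xi_k,z_{k-1}-x^*\rangle+\eta k^2\|\bar\xi_k\|^2+\frac{\|z_k-z_{k-1}\|^2}{4\eta}+2k\delta R.\tag{20}$$

*Summation.* Insert (19) and (20) into (18). The coefficient of $\|z_k-z_{k-1}\|^2$ is $L-1/(4\eta)\le0$. Take expectations and sum, using (17) and $\sum_kA_k\alpha_k=A_N$:
$$\mathbb E\Delta_N\le\frac1{A_N}\Big(\frac{R^2}{2\eta}+\frac{\eta\sigma^2N^3}b\Big)+2\delta R+\bar R\Big(\delta+\frac{2L\bar R}{T^2}\Big).$$
By the choice of $\eta$ and the bound $N\ge T/(6b)$, the first term is at most
$$\frac{4LR^2}{N^2}+\frac{3\sigma R}{\sqrt{Nb}}\le\frac{144b^2LR^2}{T^2}+\frac{8\sigma R}{\sqrt T}.$$

*The last iterate.* The final steering starts within $2R$ of $v_N$, so it ends within $\bar R$ of $x^*$. Convexity and Lemma 6 give
$$\mathbb E\big[f(x_T)-f(v_N)\big]\le2R(\delta+2L\bar R/T^2).$$
The terms containing $\delta$ total at most $22\delta R\ln T$. The remaining steering errors total at most $720LR^2\ln^2T/T^2$. This is at most $b^2LR^2/T^2$, because $b\ge48\ln^2T$. This proves (7). Corollary 2 follows from $b=O(p^{-1}\theta^{-2}\ln^2T)$. $\square$

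## 6. Conclusions

Overshoot is not needed for acceleration. With a state-dependent gain, FedDA's derivative filter keeps every update within an arbitrarily small fixed angle of the current pseudo-gradient, and the optimal exponent $2$ survives.

Three points remain unresolved: whether the factor $64^{\log^*T}$ can be removed, what the best dependence on $\theta$ is, and whether Assumption 3 is necessary. The results concern the Euclidean angle and make no claim about coordinatewise sign agreement. The constants are not optimized, and we report no experiments.
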